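# The Sample Cost of Smoothing the Schatten 1-Norm under Arbitrary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruer, Tropp, Cevher, and Becker showed that surplus Gaussian measurements allow more aggressive smoothing of the Schatten 1-norm in noiseless low-rank matrix recovery. We ask how far a better measurement design can improve this exchange. We prove a nonasymptotic lower bound on the sample size for every nonadaptive linear measurement ensemble and every smoothing parameter. When the rank tends to infinity and the aspect ratio tends to zero, the bound matches the Gaussian sample size to leading order. In that regime, no design improves on Gaussian measurements. Square matrices behave differently. For $n\times n$ matrices of rank $o(n)$ and spectral norm at most one, and for each fixed smoothing parameter below $(\sqrt3-1)/2$, we construct an ensemble that beats the Gaussian phase transition by a small constant factor. Both results include ordinary Schatten 1-norm minimization.

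## 1 Introduction

Suppose that we observe $m$ linear measurements $\mathcal A(X^\natural)$ of a rank-$r$ matrix $X^\natural\in\mathbb R^{d_1\times d_2}$, where $d_1\le d_2$. The dual-smoothed recovery problem is

$$
\text{minimize}\quad f_\mu(X):=\|X\|_{S_1}+\frac\mu2\|X\|_{\mathrm F}^2\quad\text{subject to}\quad\mathcal A(X)=\mathcal A(X^\natural).\tag{1}
$$

A larger smoothing parameter $\mu$ improves the convergence guarantee for dual gradient methods, but exact recovery then requires more samples. Bruer et al. [1] quantified this effect for Gaussian $\mathcal A$ and obtained a time–data tradeoff.

Their calculation leaves open whether the cost of smoothing comes from the program (1) or from the choice of Gaussian measurements. We address this question by allowing $\mathcal A$ to have any distribution.

### 1.1 Related work

For $\mu=0$, the Gaussian phase transition is well understood [2, 3, 4]. It occurs near $6rn$ measurements for $n\times n$ matrices of small relative rank. Lai and Yin [5] gave recovery conditions for (1), and [1] bounded its Gaussian sample size as a function of $\mu$.

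Universality theorems [6, 7] show that many ensembles with independent entries or rows share the Gaussian transition. They do not constrain operators with arbitrary dependence. For such operators, the strongest earlier obstruction we know to recovering a fixed generic matrix is the parameter count $r(d_1+d_2-r)$. Rank minimization essentially attains that count [8], and message passing approaches it in experiments [9]. A larger lower bound must therefore use the convex program. For sparse vectors, designed measurements combined with message passing reach the corresponding count [10].

Our lower bound combines a trace argument in the style of Welch [11] with a leave-one-out step. A close precedent for the latter is Mourtada's proof that Gaussian covariates are nearly the most favorable design for least squares [12].

### 1.2 Contributions

Normalize the signals so that $\|X^\natural\|\le1$.

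- **A bound for every ensemble** (Theorem 3.1). As one consequence, if $d_1=d_2=n$, $r\to\infty$, $r=o(n)$, and $\mu$ is fixed, then every ensemble needs $(2+(1+\mu)^2-o(1))\,rn$ measurements. Even without smoothing, this is one and a half times the parameter count.
- **Optimality for wide matrices** (Corollary 3.4). If $r\to\infty$ and $d_1/d_2\to0$, the Gaussian sample size is optimal to leading order, uniformly in $\mu$.
- **An improvement for square matrices** (Theorem 4.1). If $r=o(n)$ and $\mu<(\sqrt3-1)/2$ is fixed, then $(2+4(1+\mu)^2-c_\mu)\,rn$ designed measurements suffice for some $c_\mu>0$. Gaussian measurements need $(2+4(1+\mu)^2-o(1))\,rn$.
- **Sharpness at bounded rank** (Proposition 5.1). With $d_1$ fixed and $d_2\to\infty$, explicit designs meet the lower bound at particular parameter values. They also show that Gaussian optimality can fail at bounded rank.

## 2 The dual-smoothed recovery problem

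This section fixes the measurement model and records the Gaussian benchmark.

### 2.1 Ensembles and exact recovery

Let $1\le r\le d_1\le d_2$ and $\mu\ge0$. Write $\mathcal X$ for the set of real $d_1\times d_2$ matrices with rank $r$ and spectral norm at most one.

An *ensemble with sample size $m$* is a random linear map $\mathcal A:\mathbb R^{d_1\times d_2}\to\mathbb R^m$. Its law may depend on $d_1,d_2,r,\mu$, but not on the signal. It *recovers* $X^\natural$ when $X^\natural$ is the unique solution of (1). Its *success probability* is

$$
\inf_{X^\natural\in\mathcal X}\ \mathbb P\{\mathcal A\text{ recovers }X^\natural\}.
$$

Throughout, we use the abbreviations

$$
\alpha:=1+\mu,\qquad q_i:=d_i-r,\qquad\theta:=\frac{\alpha^2r}{\alpha^2r+q_1}.
$$

Recovery occurs precisely when the null space of $\mathcal A$ meets the descent cone $\mathcal D(f_\mu;X^\natural)$ only at the origin. The statistical dimension of a convex cone $C$ with polar $C^\circ$ is $\delta(C):=\mathbb E\operatorname{dist}^2(g,C^\circ)$, where $g$ is standard Gaussian.

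**Fact 2.1** (Gaussian phase transition [2, Thms. 6.1 and 7.1]). *Let $C$ be a convex cone, let $A$ be a standard Gaussian matrix with $m$ rows, and let $t\ge0$. If $m\ge\delta(C)+t$, then $C\cap\operatorname{null}(A)=\{0\}$. If $m\le\delta(C)-t$, then $C\cap\operatorname{null}(A)\ne\{0\}$. Each conclusion fails with probability at most $4\exp\big(-t^2/(8(\delta(C)+t))\big)$.*

For a compact singular value decomposition $X=U\Sigma V^T$, let

$$
T:=\{UZ^T+WV^T: Z\in\mathbb R^{d_2\times r},\ W\in\mathbb R^{d_1\times r}\}.
$$

This is the tangent space to the manifold of rank-$r$ matrices, and it has dimension $r(d_1+d_2-r)$. The letter $\Pi$ denotes an orthogonal projector, with $\Pi_U^\perp:=I-UU^T$.

**Fact 2.2** (Subdifferential [13, Ex. 2], [1, App. B.2]). *At $X=U\Sigma V^T$,*

$$
\partial f_\mu(X)=\{U(I+\mu\Sigma)V^T+W:\ W\in T^\perp,\ \|W\|\le1\}.
$$

### 2.2 The Gaussian benchmark

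The next estimates follow from the calculation in [1]. Appendix A.1 contains the proof.

**Proposition 2.3** (Gaussian sample size). *Write $\delta:=\delta(\mathcal D(f_\mu;X))$. For every $X\in\mathcal X$,*

$$
\delta\le r(d_1+d_2-r)+q_1+\theta q_1(\sqrt{q_1}+\sqrt{q_2})^2.\tag{2}
$$

*Suppose also that $\mu$ is fixed and that all nonzero singular values of $X$ equal one.*

1. *If $d_1=d_2=n\to\infty$ and $r=o(n)$, then $\delta=(2+4\alpha^2+o(1))\,rn$.*
2. *If $d_1$ and $r$ are fixed and $d_2\to\infty$, then $\delta=(r+\theta q_1+o(1))\,d_2$.*

## 3 A lower bound for every ensemble

In this section we show that an expression much like (2) bounds the sample size of every design from below. Set

$$
m_0:=(r-1)(d_1+d_2-r),\qquad n_0:=(q_1+1)(q_2+1),\qquad M:=m_0+\theta n_0.
$$

**Theorem 3.1** (Sample cost of smoothing). *Every ensemble with sample size $m$ and success probability $p>0$ satisfies*

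$$
m\ge m_0+p\,\theta n_0.\tag{3}
$$

*Moreover, if $m\le(1-\gamma)M$ for some $\gamma\in(0,1)$, then*

$$
p\le\frac{384}{\gamma^4r}.\tag{4}
$$

The proof examines a dual certificate. Its prescribed projection onto $T$ uses up $m_0$ dimensions of the row space. The remaining dimensions must produce singular values of size $1+\mu$ while keeping the Frobenius norm small.

### 3.1 Reduction to an interpolation problem

Unique recovery of a particular matrix need not imply that $\mathcal A$ is injective on $T$. We first show that this distinction is immaterial for generic signals.

**Lemma 3.2** (Generic injectivity). *A fixed linear map $\mathcal A$ is either injective on $T$ at almost every rank-$r$ matrix, or it recovers only a null set of rank-$r$ matrices.*

*Proof.* At $X=PQ^T$, the restriction of $\mathcal A$ to $T$ has the same rank as the map $(Z,W)\mapsto\mathcal A(PZ^T+WQ^T)$. The minors of this map are polynomials in $(P,Q)$. Its rank is therefore maximal on an open subset of the rank-$r$ manifold with full measure.

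Suppose that this maximal rank is less than $\dim T$. By the constant rank theorem, $\mathcal A$ is locally a coordinate projection with fibers of positive dimension on that subset. Distinct recovered matrices have distinct measurements, so each fiber contains at most one of them. The recovered set is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. □

Call $\mathcal A$ *regular* in the first case. Let $U$ and $V$ be independent, uniformly random matrices with orthonormal columns $u_i$ and $v_i$, independent of $\mathcal A$. Put $E_i:=u_iv_i^T$ and $\mathcal R:=\operatorname{range}(\mathcal A^*)$. Define

$$
K:=\{Y\in\mathcal R:\Pi_TY\in\operatorname{span}(E_1,\dots,E_r)\},\qquad H_{ij}:=\langle E_i,\Pi_KE_j\rangle.
$$

For regular $\mathcal A$, the map $\Pi_T:\mathcal R\to T$ is almost surely onto. The $r\times r$ matrix $H$ is then positive definite. The smallest value of $\|Y\|_{\mathrm F}^2$ among $Y\in K$ with $\langle Y,E_i\rangle=y_i$ for all $i$ is $y^TH^{-1}y$.

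Take the signal $X^\natural=U(I-t\Xi)V^T$, where $0<t<1$ and $\Xi$ is diagonal with independent uniform entries in $[0,1]$. It belongs to $\mathcal X$, and its law is absolutely continuous on the rank-$r$ manifold. By Lemma 3.2, with probability at least $p$, the map $\mathcal A$ is regular and recovers this signal.

On that event, optimality provides a matrix $Y\in\mathcal R\cap\partial f_\mu(X^\natural)$. By Fact 2.2, it lies in $K$, has coordinates $y_i=\alpha-\mu t\,\Xi_{ii}$, and satisfies

$$
y^TH^{-1}y\le\|Y\|_{\mathrm F}^2\le\|y\|^2+q_1.
$$

Let $t\downarrow0$ and apply the reverse Fatou lemma. Since $(\alpha^2r+q_1)/\alpha^2=r/\theta$, we obtain

$$
p\le\mathbb P\left\{\mathcal A\text{ is regular and }\mathbf 1^TH^{-1}\mathbf 1\le r/\theta\right\}.\tag{5}
$$

### 3.2 Leaving out one singular pair

**Lemma 3.3** (Trace of the Gram matrix). *Fix a regular map $\mathcal A$, and set $\bar h:=(m-m_0)/n_0$. Then*

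$$
\mathbb E\,\frac{\operatorname{tr}H}r\le\bar h
\qquad\text{and}\qquad
\mathbb E\left(\frac{\operatorname{tr}H}r-\bar h\right)_+^2\le\frac{8d_2m}{n_0^2}.
$$

*Proof.* Let $T_i\subset T$ be the tangent space at $\sum_{j\ne i}E_j$, with $T_i=\{0\}$ if $r=1$. Define

$$
K_i:=\{Y\in\mathcal R:\Pi_{T_i}Y\in\operatorname{span}(E_j:j\ne i)\}.
$$

Since $E_i\perp T_i$, we have $K\subset K_i$. Consequently,

$$
H_{ii}\le h_i:=\langle E_i,\Pi_{K_i}E_i\rangle.
$$

The map $\Pi_{T_i}:\mathcal R\to T_i$ is almost surely onto, so

$$
\dim K_i=\dim\mathcal R-\dim T_i+(r-1)\le m-m_0.
$$

Condition on all pairs $(u_j,v_j)$ with $j\ne i$. This fixes $K_i$. The vectors $u_i$ and $v_i$ remain independent and uniform on the unit spheres of spaces with dimensions $n_1:=q_1+1$ and $n_2:=q_2+1$.

Let $C$ be the compression of $\Pi_{K_i}$ to $T_i^\perp\cong\mathbb R^{n_1}\otimes\mathbb R^{n_2}$. Then $0\preceq C\preceq I$ and $\operatorname{tr}C\le m-m_0$. Since $h_i=\langle u_i\otimes v_i,\,C(u_i\otimes v_i)\rangle$, its conditional mean is $(\operatorname{tr}C)/n_0\le\bar h$.

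The fourth moment tensor of a uniform unit vector in $\mathbb R^n$ is the sum of three pairings divided by $n(n+2)$. Expanding $h_i^2$ therefore gives nine terms. If $C_1$ and $C_2$ are the two partial traces of $C$, these terms yield the conditional estimate

$$
\mathbb E h_i^2\le\frac{(\operatorname{tr}C)^2+2\|C_1\|_{\mathrm F}^2+2\|C_2\|_{\mathrm F}^2+4\|C\|_{\mathrm F}^2}{n_0^2}.
$$

Each partial trace is positive semidefinite, with trace $\operatorname{tr}C$ and spectral norm at most $d_2$. Hence the conditional variance of $h_i$ is at most $8d_2m/n_0^2$. This also bounds $\mathbb E(h_i-\bar h)_+^2$. Average over $i$ and use convexity. □

### 3.3 Proof of Theorem 3.1

Fix a regular $\mathcal A$. We bound the probability in (5) over $U$ and $V$.

Changing the signs of the columns of $U$ preserves their joint law and leaves $K$ unchanged. Thus $H$ has the same law as $\operatorname{diag}(s)H\operatorname{diag}(s)$ for every sign vector $s$. In particular,

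$$
\mathbb E\,\mathbf 1^TH\mathbf 1=\mathbb E\operatorname{tr}H\le r\bar h.
$$

By Cauchy–Schwarz, $(\mathbf 1^TH\mathbf 1)(\mathbf 1^TH^{-1}\mathbf 1)\ge r^2$. The event in (5) therefore forces $\mathbf 1^TH\mathbf 1\ge\theta r$. Markov's inequality gives $p\le\bar h/\theta$, which is (3).

For (4), we may assume $r\ge2$, so that $M\ge rd_2/2$. Put $\Delta:=\gamma M/n_0$. Then $\Delta\ge\gamma\theta$, and the hypothesis gives $\bar h\le\theta-\Delta$. By Lemma 3.3,

$$
\mathbb P\left\{\frac{\operatorname{tr}H}r>\bar h+\frac\Delta4\right\}
\le\frac{128d_2m}{\gamma^2M^2}\le\frac{256}{\gamma^2r}.
$$

Outside this event, Jensen's inequality shows that $R:=(H+\tfrac14\gamma\theta I)^{-1}$ satisfies

$$
\operatorname{tr}R\ge\frac r{\theta(1-\gamma/2)}\ge\frac r\theta\left(1+\frac\gamma2\right).
$$

By the sign symmetry, we may replace $\mathbf 1$ in (5) with an independent uniform sign vector $s$. Conditional on $H$, the variable $s^TRs$ has mean $\operatorname{tr}R$ and variance at most $2\|R\|_{\mathrm F}^2\le32r/(\gamma\theta)^2$. Since $H^{-1}\succeq R$, Chebyshev's inequality gives

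$$
\mathbb P\{s^TH^{-1}s\le r/\theta\mid H\}\le\frac{128}{\gamma^4r}.
$$

Adding the two probabilities proves (4). □

### 3.4 The maximal smoothing parameter for wide matrices

**Corollary 3.4** (Optimality of Gaussian measurements). *Let $r\to\infty$, let $\mu\ge0$ vary arbitrarily, and fix $\gamma\in(0,1)$.*

1. *If $m\le(1-\gamma)M$, the success probability of every ensemble tends to zero.*
2. *If $m\ge(1+\gamma)(1+\sqrt{d_1/d_2})^2M$, the Gaussian success probability tends to one.*

*If also $d_1/d_2\to0$, both the optimal threshold and the Gaussian threshold equal*

$$
(1+o(1))\,d_2\left[r+\frac{(1+\mu)^2r(d_1-r)}{(1+\mu)^2r+d_1-r}\right].\tag{6}
$$

*Proof.* The first claim follows from (4). For the second, observe that

$$
r(d_1+d_2-r)+q_1\le\frac{r+1}{r-1}\,m_0,\qquad
q_1(\sqrt{q_1}+\sqrt{q_2})^2\le\left(1+\sqrt{d_1/d_2}\right)^2n_0.
$$

Now apply (2) and Fact 2.1. Finally, $M\sim d_2(r+\theta q_1)$ when $r\to\infty$ and $d_1/d_2\to0$. □

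We can solve (6) for $\mu$. In the wide regime, suppose that $r/d_1\to\rho\in(0,1)$ and $m/(d_1d_2)\to\zeta\in(\rho(2-\rho),1)$. Define

$$
\mu_\star:=\sqrt{\frac{(1-\rho)(\zeta-\rho)}{\rho(1-\zeta)}}-1.
$$

Gaussian measurements succeed for every fixed $\mu<\mu_\star$, and every ensemble fails for every fixed $\mu>\mu_\star$.

The iteration bound in [1, Prop. C.4] depends on the design through the admissible $\mu$ and the condition number of $\mathcal A$. Orthonormalizing the rows makes the condition number one without changing the null space. In this regime, no design improves that guarantee to leading order beyond what orthonormalized Gaussian measurements provide.

## 4 Example: Square matrices and the partial trace

This section shows that Gaussian optimality does not extend to square matrices.

**Theorem 4.1** (Recovery below the Gaussian transition). *Fix $0\le\mu<(\sqrt3-1)/2$. There is a constant $c_\mu>0$ with the following property. If $d_1=d_2=n\to\infty$ and $1\le r=o(n)$, there are ensembles with*

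$$
m\le\big(2+4(1+\mu)^2-c_\mu\big)\,rn
$$

*whose success probability tends to one. At these sample sizes, the Gaussian success probability tends to zero.*

### 4.1 The measurement ensemble

Fix a small $\varepsilon>0$, and set

$$
\ell:=4\alpha^2,\qquad\kappa:=(\ell+2)\varepsilon,\qquad
t:=\left\lfloor\sqrt{n/(\kappa r)}\right\rfloor,\qquad k:=\lfloor n/t\rfloor,\qquad N:=rt.
$$

Then $k\to\infty$, $kt/n\to1$, $k/N\to\kappa$, and $k^2\sim\kappa rn$.

First multiply the signal on the left and right by independent uniformly random orthogonal matrices. Then take two groups of measurements:

- The $k^2$ entries of the sum of the first $t$ diagonal blocks of size $k\times k$. This sum is a partial trace.
- A further $m-k^2$ independent Gaussian measurements.

The first group has row space

$$
\mathcal B:=\{\widehat B:=\operatorname{diag}(B,\dots,B,0):B\in\mathbb R^{k\times k}\}.
$$

This space is closed under $Z\mapsto ZZ^TZ$. We can therefore flatten the singular values of the part of a certificate that lies in $\mathcal B$. That freedom is the source of the improvement.

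### 4.2 Two estimates

For matrices with $k$ rows, write $\langle Z,W\rangle_k:=k^{-1}\operatorname{tr}(ZW^T)$ and $|Z|^2:=\langle Z,Z\rangle_k$. We always take the dimension limit first. Asymptotic notation involving $\varepsilon$ then refers to $\varepsilon\downarrow0$ with $\ell$ fixed.

**Lemma 4.2** (A flattened correction). *Let $\mathsf U,\mathsf V,\mathsf P,\mathsf Q$ be independent $k\times N$ matrices with independent $\mathrm{NORMAL}(0,1/N)$ entries, where $k\to\infty$ and $k/N\to\kappa$. For small $\varepsilon$, there are constants $b$, $\omega=1+O(\varepsilon)$, and $\tau=2+O(\varepsilon)$, and a $k\times k$ matrix $B$ depending on these four matrices, with the following properties. With probability tending to one, $\|B\|=O(\sqrt\varepsilon)$ and*

$$
\omega+\frac1k\sum_{i=1}^k\frac\omega{\omega^2-\sigma_i(B)^2}\le\tau-\varepsilon^4.\tag{7}
$$

*In addition, $|\mathsf P+B\mathsf V-\alpha\tau\mathsf U|^2+|\mathsf Q+B^T\mathsf U-b\mathsf V|^2$ converges in probability to a constant*

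$$
\Phi=\ell+2-\kappa+\frac{\ell(\ell^2-8\ell+4)}{\ell+2}\,\varepsilon^3+o(\varepsilon^3).\tag{8}
$$

Appendix A.2 contains the proof. The next lemma, a standard Gaussian comparison, explains the role of (7).

**Lemma 4.3** (Norm of a shifted Gaussian matrix). *Let $G$ be an $n\times n$ matrix with independent $\mathrm{NORMAL}(0,1/n)$ entries. For a fixed matrix $Z$ and any $\omega>\|Z\|$,*

$$
\mathbb E\|G+Z\|\le\omega+\frac1n\sum_{i=1}^n\frac\omega{\omega^2-\sigma_i(Z)^2}.
$$

*Proof.* Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum [14]. For unit vectors,

$$
\|xy^T-x'y'^T\|_{\mathrm F}^2\le\|x-x'\|^2+\|y-y'\|^2.
$$

Hence, for independent $g,h\sim\mathrm{NORMAL}(0,I/n)$,

$$
\mathbb E\|G+Z\|\le\mathbb E\max_{\|x\|=\|y\|=1}\{x^TZy+g^Tx+h^Ty\}.
$$

Add $\frac\omega2(2-\|x\|^2-\|y\|^2)$ to the objective and drop the constraints. The maximum is at most

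$$
\omega+\frac12\begin{bmatrix}g\\h\end{bmatrix}^T
\begin{bmatrix}\omega I&-Z\\-Z^T&\omega I\end{bmatrix}^{-1}
\begin{bmatrix}g\\h\end{bmatrix}.
$$

Taking the expectation gives the result. □

### 4.3 Proof of Theorem 4.1

After the random rotations, the signal is $U\Sigma V^T$ with independent uniform $U$ and $V$. Put $D:=I+\mu\Sigma$, so that $I\preceq D\preceq\alpha I$. Recovery occurs when the null space of the Gaussian group meets

$$
C:=\mathcal D(f_\mu;U\Sigma V^T)\cap\mathcal B^\perp
$$

only at the origin. The polar $C^\circ$ contains $\mathcal B+\tau\,\partial f_\mu(U\Sigma V^T)$. We will bound the distance from a Gaussian matrix to this set.

Let $\widetilde U,\widetilde V,P,Q\in\mathbb R^{n\times r}$ and $G'\in\mathbb R^{n\times n}$ have independent $\mathrm{NORMAL}(0,1/n)$ entries. Realize $U$ and $V$ as the polar factors of $\widetilde U$ and $\widetilde V$. Since $r=o(n)$, we have $\|U-\widetilde U\|+\|V-\widetilde V\|\to0$ and $\|P\|\to1$ in probability. Conditional on $U$ and $V$, the matrix

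$$
G:=PV^T+UQ^T\Pi_V^\perp+\Pi_U^\perp G'\Pi_V^\perp
$$

has independent $\mathrm{NORMAL}(0,1/n)$ entries.

Split the first $kt$ rows of $\widetilde U$ into $t$ blocks of size $k\times r$. Place them side by side and multiply by $\sqrt{n/N}$ to obtain $\mathsf U$. Form $\mathsf V,\mathsf P,\mathsf Q$ from $\widetilde V,P,Q$ in the same way, and take $B,b,\omega,\tau$ from Lemma 4.2.

The matrix $B$ is independent of $G'$. Lemma 4.3, inequality (7), and Gaussian concentration give $\|G'+\widehat B\|\le\tau$ with probability tending to one. On this event, Fact 2.2 shows that

$$
-\widehat B+\tau UDV^T+\Pi_U^\perp(G'+\widehat B)\Pi_V^\perp\in C^\circ.
$$

Subtracting this matrix from $G$ gives

$$
\operatorname{dist}^2(G,C^\circ)\le
\|P+\widehat BV-\tau UD\|_{\mathrm F}^2+\|\Pi_V^\perp(Q+\widehat B^TU)\|_{\mathrm F}^2.\tag{9}
$$

With probability tending to one, each column of $P+\widehat BV$ has norm at most $\|P\|+\|B\|<\tau$. Replacing $D$ with $\alpha I$ then only increases the first term of (9). The second term is at most $\|Q+\widehat B^TU-bV\|_{\mathrm F}^2$.

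Next, replace $U,V$ with $\widetilde U,\widetilde V$ and discard the last $n-kt$ rows. This changes the bound by $o(r)$ in probability. Under the reshaping, multiplication by $\widehat B$ becomes multiplication by $B$. A squared Frobenius norm becomes $(kN/n)|\cdot|^2$, and $kN/n\sim r$. Thus, with probability tending to one and uniformly in $\Sigma$,

$$
\operatorname{dist}^2(\sqrt n\,G,C^\circ)\le(\Phi+o(1))\,rn.
$$

With probability tending to one over $(U,V)$, this inequality has conditional probability greater than $1/2$. The distance is a 1-Lipschitz function of a standard Gaussian matrix, so its conditional variance is at most one. For these $(U,V)$, it follows that $\delta(C)\le(\Phi+o(1))\,rn$.

By Fact 2.1, a total of $(\kappa+\Phi+\eta)\,rn$ measurements suffices for every fixed $\eta>0$. Equation (8) gives

$$
\kappa+\Phi=\ell+2+\frac{\ell(\ell^2-8\ell+4)}{\ell+2}\,\varepsilon^3+o(\varepsilon^3).
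$$

Our assumption on $\mu$ says exactly that $4\le\ell<4+2\sqrt3$, so the cubic coefficient is negative. Fix $\varepsilon$ small enough that $\kappa+\Phi<\ell+2$, and then choose $\eta$ small. This proves the first assertion. The assertion about Gaussian measurements follows from Proposition 2.3(1) and Fact 2.1. □

## 5 Example: Wide matrices of bounded rank

The lower bound contains $r-1$ where the Gaussian bound contains $r$. This section shows that the difference is real. We use the classical Hurwitz–Radon construction [15].

**Proposition 5.1** (Sharpness at bounded rank). *Fix $d_1$, $r$, and $\mu$, and let $d_2\to\infty$ through multiples of $2^{d_1}$.*

1. *If $r=1$ and $\mu=0$, an ensemble with $m=d_2+d_1^2$ has success probability one.*
2. *If $\alpha^2r<q_1^2$, an ensemble with $m=(d_1-1)d_2$ has success probability tending to one.*

*Proof.* Choose symmetric, orthogonal, pairwise anticommuting matrices $\Gamma_1,\dots,\Gamma_{d_1}$ of order $d_2$. Tensor products of the real Pauli matrices provide such a family. Set $\Gamma(u):=\sum_iu_i\Gamma_i$, and let $Y(z)$ be the matrix with rows $(\Gamma_iz)^T$. Then

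$$
\Gamma(u)^2=\|u\|^2I,\qquad Y(z)Y(z)^T=\|z\|^2I,\qquad u^TY(z)v=\langle z,\Gamma(u)v\rangle.
$$

For the first claim, take $d_2$ measurements with row space $\{Y(z)\}$, together with $d_1^2$ Gaussian measurements. For $X^\natural=\sigma uv^T$, put $Y:=Y(\Gamma(u)v)$. Every minimizer $X$ satisfies $\langle Y,X\rangle=\sigma\ge\|X\|_{S_1}$. Since $\|Y\|=1$, each singular pair $(x,y)$ of $X$ with nonzero singular value has $y=Y^Tx$. Hence $X$ and $X^\natural$ lie in $\{ZY:Z\in\mathbb R^{d_1\times d_1}\}$. The Gaussian measurements are almost surely injective on this space.

For the second claim, take an operator with null space $\{Y(z)\}$, composed with a random right rotation. Then $V$ is uniform. Extend the columns of $U$ to an orthonormal basis $u_1,\dots,u_{d_1}$, and set $w_{ij}:=\Gamma(u_i)v_j$. These vectors are orthonormal for each fixed $j$, while their inner products for different $j$ tend to zero in probability.

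For a unit vector $z$, define $x,y\ge0$ by

$$
x^2:=\sum_{j\le r}\langle z,w_{jj}\rangle^2,\qquad y^2:=\sum_{i>r}\sum_{j\le r}\langle z,w_{ij}\rangle^2.
$$

Uniformly in $z$, we have $x^2+y^2\le1+o(1)$. The singular values of $\Pi_{T^\perp}Y(z)$ lie in $[0,1]$, and their squares sum to $q_1-y^2$. By Fact 2.2, the directional derivative of $f_\mu$ along $Y(z)$ is at least

$$
q_1-y^2-\alpha\sqrt r\,x\ \ge\ (1-x)(q_1-1-x)+(q_1-\alpha\sqrt r)\,x-o(1).
$$

The hypothesis forces $q_1\ge2$, so the polynomial on the right is strictly positive on $[0,1]$. With probability tending to one, every nonzero null direction therefore increases $f_\mu$. □

The first design matches the lower bound $m\ge d_2$ from (3) to leading order. By Proposition 2.3(2), Gaussian measurements need $(2-1/d_1+o(1))\,d_2$.

For the second design, the limit of $M/d_2$ tends to $d_1-1$ as $\alpha^2r\uparrow q_1^2$. Thus (3) is also asymptotically sharp at a positive smoothing parameter whenever $r<q_1^2$.

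## 6 Conclusion

For wide matrices of growing rank, the exchange between samples and smoothing found in [1] is the best that any nonadaptive linear design can offer for the program (1). For square matrices of small relative rank, it can be improved when the smoothing is moderate.

We have not determined the optimal constant for square matrices. With $r\to\infty$, $r=o(n)$, and $\mu$ fixed, it lies between $2+(1+\mu)^2$ and $2+4(1+\mu)^2$. It is strictly below the upper value when $\mu<(\sqrt3-1)/2$. Our gain is perturbative, and we give no numerical value for it. Whether any design improves on the Gaussian constant for larger $\mu$ remains open.

## A Additional proofs

This appendix supplies the two calculations deferred above. We use three standard facts about Gaussian matrices [16]: the Marčenko–Pastur law, the convergence of the extreme singular values, and the convergence in probability of normalized traces of polynomials in independent Gaussian matrices.

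### A.1 Proof of Proposition 2.3

Let $G_{22}$ be a standard Gaussian $q_1\times q_2$ matrix. The nonasymptotic estimate in [1, App. B.2] gives, for every $\tau\ge0$,

$$
\delta\le\dim T+\alpha^2r\tau^2+\mathbb E\sum_i(\sigma_i(G_{22})-\tau)_+^2.\tag{10}
$$

Put $\Lambda:=\sqrt{q_1}+\sqrt{q_2}$. The norm $\|G_{22}\|$ has mean at most $\Lambda$ and variance at most one. For $\tau\le\Lambda$, the last term of (10) is therefore at most $q_1(1+(\Lambda-\tau)^2)$. Choosing $\tau=(1-\theta)\Lambda$ proves (2), and hence the upper bound in part 2. Choosing $\tau=\Lambda+n^{1/4}$ and using Gaussian concentration proves the upper bound in part 1.

For the lower bounds, recall that the subdifferential generates the polar of the descent cone. When $\Sigma=I$, Fact 2.2 gives the identity

$$
\delta=\dim T-1+\mathbb E\inf_{\tau\ge0}\left\{(\alpha\tau\sqrt r-\xi)^2+\sum_i(\sigma_i(G_{22})-\tau)_+^2\right\},
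$$

where $\xi$ is standard normal.

In part 1, fix $\eta\in(0,1)$. With probability tending to one, the sum is at least a constant times $n^2$ for all $\tau\le(2-\eta)\sqrt n$, and $n^2\gg rn$. For larger $\tau$, the first term is at least $((2-\eta)^2\alpha^2-o(1))\,rn$. Let $\eta\downarrow0$.

In part 2, every singular value of $G_{22}$ is $(1+o(1))\sqrt{d_2}$. The infimum divided by $d_2$ converges in probability to

$$
\min_{x\ge0}\{\alpha^2rx^2+q_1(1-x)_+^2\}=\theta q_1.
$$

Fatou's lemma finishes the argument. □

### A.2 Proof of Lemma 4.2

**The construction.** Set

$$
s:=\ell+2,\qquad\lambda:=\ell(1-\varepsilon),\qquad\beta:=\sqrt\ell\,(1+\tfrac32\varepsilon),\qquad c:=2\ell/s.
$$

Define

$$
\begin{aligned}
\mathcal S(Z)&:=\lambda Z+\mathsf U\mathsf U^TZ+Z\mathsf V\mathsf V^T,\\
F&:=\beta\mathsf U\mathsf V^T-\mathsf P\mathsf V^T-\mathsf U\mathsf Q^T,\\
J(Z)&:=\langle Z,\mathcal S(Z)\rangle_k-2\langle F,Z\rangle_k.
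\end{aligned}
$$

The minimizer of $J$ is $B_0:=\mathcal S^{-1}(F)$. We take

$$
B:=B_0-cE,\qquad E:=B_0B_0^TB_0-2\varepsilon B_0.
$$

With probability tending to one, the matrices $\mathsf U\mathsf U^T-I$, $\mathsf V\mathsf V^T-I$, $\mathsf U\mathsf V^T$, and $F$ all have spectral norm $O(\sqrt\varepsilon)$. A Neumann series then approximates $B_0$ in spectral norm by polynomials in the four Gaussian matrices. All normalized traces below consequently converge in probability to constants.

We also have $\|B_0\|\le\|F\|/\lambda$, because

$$
B_0=\int_0^\infty e^{-\lambda z}\,e^{-z\mathsf U\mathsf U^T}F\,e^{-z\mathsf V\mathsf V^T}\,\mathrm dz.
$$

This gives uniform integrability, so we may compute the limits of polynomial traces by taking expectations. From now on, scalar quantities denote their limits. Write

$$
a_j(Z):=k^{-1}\operatorname{tr}(Z^TZ)^j,\qquad b(Z):=\langle Z,\mathsf U\mathsf V^T\rangle_k.
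$$

**The quadratic cost.** Use the eigenbasis of $\mathsf U\mathsf U^T$ for the rows and that of $\mathsf V\mathsf V^T$ for the columns. Denote the eigenvalues by $x_i$ and $y_j$. In these bases,

$$
(B_0)_{ij}=\frac{\beta\sqrt{x_iy_j}\,O_{ij}-\sqrt{x_i+y_j}\,W_{ij}}{\lambda+x_i+y_j}.\tag{11}
$$

Conditional on the eigenvalues, $O$ is a $k\times k$ corner of a uniform orthogonal matrix of order $N$. The matrix $W$ is independent of $O$ and has independent $\mathrm{NORMAL}(0,1/N)$ entries.

Let $x$ and $y$ be independent Marčenko–Pastur variables with mean one and ratio $\kappa$. Define

$$
g:=\mathbb E\frac1{\lambda+x+y},\qquad h:=\mathbb E\frac{xy}{\lambda+x+y}.
$$

Since $J(B_0)=-\langle F,B_0\rangle_k$, equation (11) gives

$$
J(B_0)=-\kappa(\beta^2h+1-\lambda g).
$$

Put $\xi:=x-1$, $\eta:=y-1$, and $z:=\xi+\eta$. These variables are $O(\sqrt\kappa)$. The second, third, and fourth moments of $\xi$ are $\kappa$, $\kappa^2$, and $2\kappa^2+\kappa^3$, and its fifth moment is $O(\kappa^3)$. Up to errors $O(\kappa^3)$, it follows that

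$$
\mathbb Ez^2=2\kappa,\quad\mathbb Ez^3=2\kappa^2,\quad\mathbb Ez^4=10\kappa^2,\quad\mathbb Ez^5=0,
$$

$$
\mathbb E\xi\eta=\mathbb E\xi\eta z=\mathbb E\xi\eta z^3=0,\quad\mathbb E\xi\eta z^2=2\kappa^2.
$$

Expand about $w:=\lambda+2=s-\ell\varepsilon$, and recall that $\kappa=s\varepsilon$. Up to errors $O(\varepsilon^3)$,

$$
\begin{aligned}
g&=\frac1w+\frac{2\kappa}{w^3}-\frac{2\kappa^2}{w^4}+\frac{10\kappa^2}{w^5}
=\frac{1+\varepsilon+\varepsilon^2}s+\frac{2\varepsilon^2}{s^3},\\
h&=1-(\lambda+1)g+\frac{2\kappa^2}{w^3}
=\frac{1-\varepsilon+\varepsilon^2}s-\frac{2(\ell+1)\varepsilon^2}{s^3}.
\end{aligned}
$$

Substitution yields

$$
J(B_0)=-\kappa-\ell\left(2\varepsilon^2+\frac{\varepsilon^3}4\right)+\frac{2\ell}s\varepsilon^3+O(\varepsilon^4).\tag{12}
$$

**The moments of $B_0$.** Define

$$
v(x,y):=\frac{\beta^2xy+x+y}{(\lambda+x+y)^2},\qquad\phi(x,y):=\frac{\beta\sqrt{xy}}{\lambda+x+y}.
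$$

By (11),

$$
a_1(B_0)=\kappa\,\mathbb Ev=\varepsilon+O(\varepsilon^2),\qquad
b(B_0)=\kappa\beta h=\sqrt\ell\,\varepsilon+O(\varepsilon^2).
$$

To compute $a_2$, expand the trace as a sum over row indices $i,i'$ and column indices $j,j'$. The relevant orthogonal moments are

$$
\mathbb E\,O_{11}^2O_{12}^2=\frac1{N(N+2)},\qquad
\mathbb E\,O_{11}O_{12}O_{21}O_{22}=-\frac1{(N-1)N(N+2)}.
$$

The terms with $i=i'$ and $j\ne j'$ contribute $\kappa^2\,\mathbb E_x(\mathbb E_yv)^2$. The terms with $j=j'$ and $i\ne i'$ contribute the same amount. Terms with both equalities vanish in the limit. When neither equality holds, only the orthogonal part of (11) contributes. For independent copies $x',y'$ of $x,y$, we obtain

$$
a_2(B_0)-2a_1(B_0)^2
=2\kappa^2\operatorname{Var}_x(\mathbb E_yv)
-\kappa^3\,\mathbb E\big[\phi(x,y)\phi(x',y)\phi(x',y')\phi(x,y')\big].
$$

As $\varepsilon\downarrow0$, we have $\partial_xv(1,1)\to(\ell-1)/s^2$ and $\phi(1,1)\to\sqrt\ell/s$. Hence

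$$
a_2(B_0)-2a_1(B_0)^2=\frac{2(\ell-1)^2-\ell^2}s\,\varepsilon^3+o(\varepsilon^3).\tag{13}
$$

We need only the leading term of $a_3$. Conditional on $\mathsf V$ and $\mathsf Q$, the rows of $F$ are independent centered Gaussian vectors with covariance

$$
\frac1N\left[(\beta\mathsf V-\mathsf Q)(\beta\mathsf V-\mathsf Q)^T+\mathsf V\mathsf V^T\right]
=\frac sN\big(I+O(\sqrt\varepsilon)\big).
$$

Also, $B_0=F/s+O(\varepsilon)$ in spectral norm. Thus $B_0/\sqrt\varepsilon$ lies within $O(\sqrt\varepsilon)$ of a square matrix with independent $\mathrm{NORMAL}(0,1/k)$ entries. It follows that $a_3(B_0)=5\varepsilon^3+o(\varepsilon^3)$.

**The effect of flattening.** We have $\|E\|=O(\varepsilon^{3/2})$, and the moments above give

$$
|E|^2=\varepsilon^3+o(\varepsilon^3),\qquad
\langle B_0B_0^TB_0,E\rangle_k=\varepsilon^3+o(\varepsilon^3),\qquad
\langle B_0,E\rangle_k=O(\varepsilon^3).
$$

Because $B_0$ minimizes $J$,

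$$
J(B)=J(B_0)+c^2\langle E,\mathcal S(E)\rangle_k=J(B_0)+sc^2\varepsilon^3+o(\varepsilon^3).\tag{14}
$$

Abbreviate $a_j:=a_j(B)$ and $b:=b(B)$. Passing from $B_0$ to $B$ changes $a_1$ by $O(\varepsilon^3)$, changes $b$ by $O(\varepsilon^2)$, and changes $a_2$ by $-4c\varepsilon^3+o(\varepsilon^3)$. Therefore

$$
a_1=\varepsilon+O(\varepsilon^2),\qquad b=\sqrt\ell\,\varepsilon+O(\varepsilon^2),\qquad a_3=5a_1^3+o(\varepsilon^3).
$$

By (13),

$$
\chi:=a_2-2a_1^2=\left(\frac{\ell^2-4\ell+2}s-4c\right)\varepsilon^3+o(\varepsilon^3).\tag{15}
$$

**The choice of $\omega$ and $\tau$.** Put $\omega:=(1+2a_1)/\sqrt{1+a_1}$. The left side of (7) converges to $\omega+\sum_{j\ge0}a_j\omega^{-2j-1}$. Define $\tau$ to be this limit plus $2\varepsilon^4$, so that (7) holds.

Suppose that each $a_j$ in this series is replaced with the $j$th Catalan number times $a_1^j$. The series then sums to the smaller root $z$ of $\omega=1/z+a_1z$, which is $(1+a_1)^{-1/2}$. The terms with $j\ge4$ total $O(\varepsilon^4)$ in both series. Comparing the remaining terms gives

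$$
\tau=2\sqrt{1+a_1}+\chi+o(\varepsilon^3).
$$

**The total.** The four Gaussian matrices are asymptotically orthonormal for $\langle\cdot,\cdot\rangle_k$. Expanding the two squares in the lemma gives

$$
\begin{aligned}
\Phi&=2+J(B)-\lambda a_1+2\beta b-b^2-2\alpha\tau b+\alpha^2\tau^2\\
&=2+J(B)+\Psi(a_1,b)+\ell\chi+o(\varepsilon^3),
\end{aligned}
$$

where

$$
\Psi(a,b):=\ell(1+a)-\lambda a+2\beta b-b^2-2b\sqrt{\ell(1+a)}.
$$

Our choices of $\lambda$ and $\beta$ make both partial derivatives of $\Psi$ of order $O(\varepsilon^2)$ at $(\varepsilon,\sqrt\ell\,\varepsilon)$. The point $(a_1,b)$ lies within $O(\varepsilon^2)$ of that point. Consequently,

$$
\Psi(a_1,b)=\Psi(\varepsilon,\sqrt\ell\,\varepsilon)+O(\varepsilon^4)
=\ell\left(1+2\varepsilon^2+\frac{\varepsilon^3}4\right)+O(\varepsilon^4).
$$

Combining this with (12), (14), and (15), we find that

$$
\Phi=\ell+2-\kappa+\left[\frac{2\ell}s+sc^2+\frac{\ell(\ell^2-4\ell+2)}s-4\ell c\right]\varepsilon^3+o(\varepsilon^3).
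$$

With $c=2\ell/s$, the bracket equals $\ell(\ell^2-8\ell+4)/s$. This is (8). □
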